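\documentclass{svproc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\At}{\mathsf{At}}
\newcommand{\Lit}{\mathsf{Lit}}
\newcommand{\at}{\mathsf{at}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\nt}{\mathsf{not}\,}
\newcommand{\ctxt}{\mathsf{ctxt}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\wc}{\mathrm{wc}}
\newcommand{\on}{\mathit{on}}
\newcommand{\out}{\mathit{out}}
\newcommand{\ab}{\mathit{ab}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eqL}{\leftrightarrow_{\text{\tiny\L}}}

\begin{document}
\mainmatter
\title{On Rule-by-Rule Translations from Weak Completion Semantics into Answer Set Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On Rule-by-Rule Translations from WCS into ASP}
\institute{}
\maketitle

\begin{abstract}
Dietz Saldanha and Fandinno translated normal programs under the Weak Completion Semantics (WCS) into programs under the Answer Set Semantics (ASP), and asked whether contextual programs can be translated too. We give a translation for all ground programs with literals as heads, arbitrary nested bodies and finitely many rules per head. This class includes all finite contextual programs. The result is a disjunctive program with auxiliary atoms, whose answer sets correspond one-to-one to the minimal models of the weak completion. Unlike the earlier translation, ours treats every rule in isolation. A contextual rule with $k$ conjuncts over the first $n$ atoms, $1\le k\le n/2$, is translated into a program of size $O(k\log(n/k))$, and we prove that this is worst-case optimal among rule-by-rule translations. For the programs of the original theorem we give a stratified translation, whose size $O(\log n)$ on rules of bounded length is again optimal. Finally, no rule-by-rule translation handles infinitely many rules per head, and polynomial-time translations of contextual programs need disjunctive heads unless $\mathrm{NP}=\Sigma_2^p$.
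\end{abstract}

\section{Introduction}

The Weak Completion Semantics (WCS)~\cite{hk09} is a three-valued semantics of logic programs that is used to model human reasoning. Its standard illustration is Byrne's suppression task~\cite{byrne}. People are told that a student works late in the library ($\ell$) if she has an essay to finish ($e$), and that she has no essay to finish. About half of them infer that she does not work late. Following~\cite{svl}, these premises are represented by the program $\cP_1$:
\begin{equation}\label{eq:p1}
\ell\leftarrow e\wedge\neg\ab_1\qquad\quad e\leftarrow\bot\qquad\quad \ab_1\leftarrow\bot
\end{equation}
Hardly anyone draws this inference after also hearing that she works late if she has a textbook to read ($t$). The program $\cP_2$ for this case extends $\cP_1$ by
\begin{equation}\label{eq:p2}
\ell\leftarrow t\wedge\neg\ab_2\qquad\quad \ab_2\leftarrow\bot
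\end{equation}
Under the WCS, $\ell$ is false for $\cP_1$ and unknown for $\cP_2$.

Dietz Saldanha and Fandinno~\cite{df19} related the WCS to the Answer Set Semantics (ASP)~\cite{gl91}. Their \emph{definition completion} adds, for each defined atom, a rule that derives its strong negation when all its bodies are false. Their main theorem says that the WCS model of a \emph{wc-normal} program, such as $\cP_1$ or $\cP_2$, is the unique answer set of the definition completion.

This theorem has two limitations. First, it does not cover the \emph{contextual programs} of~\cite{dhp17}, which add a form of negation as failure to the WCS. Whether these can be translated into ASP is posed as an open question in~\cite{df19}. Second, the translation is not elaboration tolerant~\cite{mccarthy}. The completion of $\cP_1$ contains $\neg\ell\leftarrow\neg e\vee\ab_1$, and this rule must be withdrawn when the premises~\eqref{eq:p2} arrive. One would like a \emph{modular} translation, in which each rule is translated once, without looking at the others.

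In this paper we remove both limitations and determine what this costs. All programs are ground, and an atom counts as one symbol.
\begin{enumerate}
\item There is a modular translation into disjunctive programs with auxiliary atoms that is correct for all programs with literals as heads, arbitrary nested bodies and finitely many rules per head. Its answer sets correspond one-to-one to the minimal models of the weak completion (Theorem~\ref{th:main}). For wc-normal programs with finitely many rules per head, a stratified modular translation suffices (Theorem~\ref{th:normal}).
\item For contextual rules with $k$ conjuncts over the first $n$ atoms, where $1\le k\le n/2$, the optimal worst-case size of the translation of one rule is $\Theta(k\log(n/k))$. For wc-normal rules of bounded length it is $\Theta(\log n)$ (Corollary~\ref{cor:tight}). The lower bounds hold for modular translations into arbitrary nested programs.
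\item Modular translations need auxiliary atoms and default negation (Proposition~\ref{prop:needs}), and none handles infinitely many rules per head (Theorem~\ref{th:infinite}). Polynomial-time translations of contextual programs, modular or not, need disjunctive heads unless $\mathrm{NP}=\Sigma_2^p$ (Theorem~\ref{th:hard}).
\end{enumerate}
Contextual programs are also read through the fixed points of their consequence operator. An acyclic contextual program has exactly one fixed point~\cite{dhp17}, and it is a minimal model~\cite{hamada}. For the fixed-point reading, default negation without disjunctive heads is enough (Proposition~\ref{prop:fix}). Thus the question of~\cite{df19} is answered under both readings.

Some related work should be mentioned. Sakama~\cite{sakama} models human conditional reasoning in ASP by further completions. His completion for denying the antecedent also collects all rules with a given head. Janhunen and Oikarinen~\cite{jo04,oj07} translate circumscription into disjunctive programs. Applied to a two-valued encoding of the weak completion, their method would give a polynomial translation of finite programs, but not a modular one. Our minimality test uses the saturation technique of Eiter and Gottlob~\cite{eg95}, confined to one definition in the way that Alviano, Faber and Gebser~\cite{afg15} confine it to one aggregate. We use the term modular in the rule-by-rule sense of~\cite{psstw}. The lower bounds adapt the fooling set method of communication complexity~\cite{kn}.

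Sections~\ref{sec:prelim} and~\ref{sec:lp} fix notation and recall the two semantics. Section~\ref{sec:corr} presents the translations, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Syntax}

Programs to be translated use the atoms $\At=\{p_1,p_2,\dots\}$. In examples we give these other names. Translations may also use \emph{auxiliary} atoms outside $\At$. A \emph{literal} is an atom $A$ or its strong negation $\neg A$. We write $\overline L$ for the complement of the literal $L$, and $\Lit$ for the set of literals over $\At$. \emph{Formulas} are given by
\[
\varphi::=A\mid\top\mid\U\mid\bot\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\neg\varphi\mid\nt\varphi .
\]
A formula is \emph{regular} if $\neg$ is applied to atoms only. The \emph{size} $|E|$ of an expression $E$ is its number of symbol occurrences, and $\at(E)$ is the set of its atoms.

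\subsection{Three-valued Semantics}

An \emph{interpretation} $I$ maps atoms to the truth values $\bot<\U<\top$. We identify it with the consistent set of literals that it makes true, so that $\subseteq$ is the knowledge order. Conjunction and disjunction are evaluated as minimum and maximum. Strong negation exchanges $\top$ and $\bot$ and fixes $\U$. Default negation is evaluated by $I(\nt\varphi)=\bot$ if $I(\varphi)=\top$, and $I(\nt\varphi)=\top$ otherwise. We say that $I$ \emph{satisfies} $\varphi$ if $I(\varphi)=\top$. The {\L}ukasiewicz equivalence $v\eqL v'$ of two truth values is $\top$ if $v=v'$, is $\bot$ if $\{v,v'\}=\{\top,\bot\}$, and is $\U$ otherwise.

The \emph{context operator} of~\cite{dhp17} makes $\ctxt(L)$ true if $L$ is true, and false otherwise. We therefore treat $\ctxt(L)$ as an abbreviation of $\nt\nt L$.

Strong negation can be pushed inwards by evaluating it on constants, by De Morgan's laws, and by replacing $\neg\neg\varphi$ and $\neg\nt\varphi$ with $\varphi$. This turns any $\varphi$ into a regular formula $\reg(\varphi)$ of size $O(|\varphi|)$ that is satisfied by the same interpretations.

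\section{Logic Programming}\label{sec:lp}

A \emph{rule} has the form $\psi\leftarrow\varphi$, where the \emph{head} $\psi$ and the \emph{body} $\varphi$ are formulas. A body $\top$ is omitted. A \emph{program} is a set of rules. It is \emph{normal nested} if all its heads are literals. In that case, the rules with head $L$ form the \emph{definition} of $L$, and $L$ is \emph{defined} if there is at least one. The program is \emph{locally finite} if every definition is finite.

A rule is \emph{contextual} if its head is an atom and its body is $\top$, $\bot$, or a conjunction of formulas of the forms $L$, $\ctxt(L)$ and $\neg\ctxt(L)$. It is \emph{wc-normal} if, in addition, $\ctxt$ does not occur in it. Programs made of such rules are named accordingly. Our lower bounds never use conjuncts $\neg\ctxt(L)$. We number the six possible conjuncts over $p_i$ by $6i-5,\dots,6i$. Conjunctions in contextual rules are written in increasing order and without repetitions, which changes no truth value.

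A program is \emph{disjunctive} if every head is $\bot$ or a disjunction of literals, and every body is a conjunction of formulas $L$ and $\nt L$.

\subsection{Answer Set Semantics}

We follow~\cite{ltt99}. Let $\Pi$ be a program whose formulas are regular. An interpretation is \emph{closed} under $\Pi$ if it satisfies the head of every rule whose body it satisfies. The \emph{reduct} $\Pi^M$ replaces each outermost subformula $\nt\varphi$ by its truth value in $M$. In reducts we tacitly drop conjuncts $\top$, and rules whose body has a conjunct $\bot$.

\begin{definition}
An interpretation $M$ is an \emph{answer set} of $\Pi$ if it is $\subseteq$-minimal among the interpretations closed under $\Pi^M$.
\end{definition}

As in~\cite{df19}, other programs are first made regular by $\reg$. This introduces no atoms, so we assume that translations produce regular programs.

Answer sets are \emph{supported}: each literal of an answer set $M$ occurs in the head of a rule of $\Pi^M$ whose body $M$ satisfies. Otherwise its removal would leave a closed interpretation. In particular, atoms outside $\at(\Pi)$ are unknown in $M$.

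\subsection{Weak Completion Semantics}

The \emph{weak completion} $\wc(\cP)$ of a normal nested program $\cP$ links each defined literal to the disjunction of its bodies by $\eqL$. Hence an interpretation $I\subseteq\Lit$ is a \emph{model} of $\wc(\cP)$ iff
\begin{equation}\label{eq:model}
I(L)=\max\{I(\varphi)\mid (L\leftarrow\varphi)\in\cP\}\quad\text{for every defined literal }L.
\end{equation}
This condition also makes sense for infinite definitions.

\begin{definition}[\cite{df19}]
A \emph{wc-model} of $\cP$ is a $\subseteq$-minimal model of $\wc(\cP)$.
\end{definition}

If all heads are atoms, the consequence operator $\Phi_\cP$ of~\cite{svl} is defined as follows. The interpretation $\Phi_\cP(I)$ gives each defined atom the value on the right of~\eqref{eq:model}, and leaves all other atoms unknown. Fixed points of $\Phi_\cP$ are models of $\wc(\cP)$, and every model $J$ satisfies $\Phi_\cP(J)\subseteq J$.

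For wc-normal $\cP$, the operator is monotone. Iterating it from $\emptyset$ therefore yields a fixed point that is contained in every $J$ with $\Phi_\cP(J)\subseteq J$. This fixed point is the unique wc-model of $\cP$~\cite{hk09}.

The \emph{definition completion} $\tilde\cP$ of a finite program $\cP$ adds the rule $\overline L\leftarrow\neg(\varphi_1\vee\dots\vee\varphi_m)$ for each defined literal $L$ with bodies $\varphi_1,\dots,\varphi_m$. The main theorem of~\cite{df19} states that, for wc-normal $\cP$, the wc-model of $\cP$ is the unique answer set of $\tilde\cP$. This fails for contextual programs.

\begin{example}\label{ex:ctxt}
Let $\cP_3=\{p\leftarrow\ctxt(q),\ q\leftarrow q\}$. The models of $\wc(\cP_3)$ over $p$ and $q$ are $\{\neg p\}$, $\{\neg p,\neg q\}$ and $\{p,q\}$. The first and the last are wc-models, and both are fixed points of $\Phi_{\cP_3}$. The definition completion adds $\neg p\leftarrow\nt q$ and $\neg q\leftarrow\neg q$. Its only answer set is $\{\neg p\}$.
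\end{example}

\section{Modular Correspondence between ASP and WCS}\label{sec:corr}

We first say what we require of a translation.

\begin{definition}
A \emph{modular translation} for a class of rules assigns a finite program $\rho(r)$ to each rule $r$ of the class. It acts on programs by $\rho(\cP)=\bigcup_{r\in\cP}\rho(r)$. A translation $\rho$, modular or not, is \emph{faithful} for $\cP$ if the wc-models of $\cP$ are exactly the sets $M\cap\Lit$ with $M$ an answer set of $\rho(\cP)$.
\end{definition}

Each $\rho(r)$ is a ground program. An interpreter with variables that is grounded against the whole of $\cP$ is not modular in this sense.

The difficulty is that a head is false only if \emph{all} its bodies are false, while a single rule does not know which other bodies exist. We solve this by giving each rule an address in a binary tree.

\subsection{Definition Trees}

\begin{definition}
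A \emph{code} for a class of rules with literals as heads assigns a word $c(r)\in\{0,1\}^*$ to each rule $r$, such that $c(r)$ is not a prefix of $c(r')$ whenever $r\neq r'$ have the same head.
\end{definition}

Fix a code $c$ and a locally finite normal nested program $\cP$ in its domain. Let $L$ be a defined literal. The \emph{nodes} for $L$ are the prefixes of the words $c(r)$, for $r$ in the definition of $L$. They form a finite tree whose root is the empty word $\varepsilon$. Each node is either a \emph{leaf} $c(r)$, for a unique $r$, or an \emph{inner node}, that is, a proper prefix of some $c(r)$. No node is both. A \emph{stub} is a word $wb$ that is not a node, where $w$ is an inner node and $b\in\{0,1\}$.

An interpretation $J$ assigns values to nodes and stubs by
\[
J_L(w)=\begin{cases}
J(\varphi)&\text{if $w$ is the leaf }c(L\leftarrow\varphi),\\
\max(J_L(w0),J_L(w1))&\text{if $w$ is an inner node},\\
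\bot&\text{if $w$ is a stub}.
\end{cases}
\]
Then $J_L(\varepsilon)$ is the maximum of the values of the bodies for $L$.

Each rule will declare the nodes on its own branch by facts $\on_L(w)$. Default negation then recognizes the stubs.

\subsection{Characterization for wc-normal Programs}

\begin{definition}
For a wc-normal rule $r=(A\leftarrow\varphi)$, the program $\sigma(r)$ consists of the following rules, where $\on_A(w)$ and $f_A(w)$ are auxiliary atoms:
\begin{align*}
&A\leftarrow\varphi&&\text{if }\varphi\ne\bot,\\
&f_A(c(r))&&\text{if }\varphi=\bot,\\
&f_A(c(r))\leftarrow\overline K&&\text{for each literal $K$ that is a conjunct of }\varphi,\\
&\on_A(w)&&\text{for each prefix $w$ of }c(r),\\
&f_A(wb)\leftarrow\nt\on_A(wb)&&\text{for each proper prefix $w$ of $c(r)$ and }b\in\{0,1\},\\
&f_A(w)\leftarrow f_A(w0)\wedge f_A(w1)&&\text{for each proper prefix $w$ of }c(r),\\
&\neg A\leftarrow f_A(\varepsilon).
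\end{align*}
\end{definition}

The size of $\sigma(r)$ is $O(|r|+|c(r)|)$. Default negation is applied only to atoms defined by facts, so $\sigma(\cP)$ is stratified.

\begin{example}
Give the two rules for $\ell$ in~\eqref{eq:p1} and~\eqref{eq:p2} the codes $0$ and $1$. From $\sigma(\cP_1)$ we derive $f_\ell(0)$ by $\neg e$, and $f_\ell(1)$ by default. This gives $f_\ell(\varepsilon)$ and $\neg\ell$. The program $\sigma(\cP_2)$ keeps all rules of $\sigma(\cP_1)$, but its fact $\on_\ell(1)$ blocks the default. Now $f_\ell(1)$ requires $\neg t$ or $\ab_2$. Neither is derived, so $\ell$ is unknown.
\end{example}

\begin{theorem}\label{th:normal}
For every locally finite wc-normal program $\cP$, the program $\sigma(\cP)$ has a unique answer set $M$, and $M\cap\Lit$ is the wc-model of $\cP$.
\end{theorem}

\begin{proof}
By support, an answer set contains $\on_A(w)$ iff $w$ is a node for $A$. All interpretations with this property give the same reduct $R$. In $R$, the rules with default negation have become the facts $f_A(w)$ for the stubs $w$.

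For an interpretation $J\subseteq\Lit$, let $F_J$ consist of $J$, the atoms $\on_A(w)$ for all nodes $w$, and the atoms $f_A(w)$ for all nodes and stubs $w$ with $J_A(w)=\bot$. Let $I$ be the wc-model of $\cP$.

Suppose that $N$ is closed under $R$, and put $J=N\cap\Lit$. Induction from the leaves of each finite tree gives $F_J\subseteq N$. So $\neg A\in J$ if $A$ is defined and all its bodies are false in $J$. Also $A\in J$ if one of its bodies is true in $J$. Hence $\Phi_\cP(J)\subseteq J$, and so $I\subseteq J$. Bodies that are false in $I$ are then false in $J$, which gives $F_I\subseteq F_J\subseteq N$.

Conversely, $F_I$ is closed under $R$ because $\Phi_\cP(I)=I$. Thus $F_I$ is the least interpretation closed under $R$. Since $\sigma(\cP)^{F_I}=R$, it is the unique answer set.\qed
\end{proof}

\subsection{Characterization for Normal Nested Programs}

In Example~\ref{ex:ctxt}, the wc-model $\{p,q\}$ cannot be obtained by deriving literals from facts. In the general case we therefore have to test minimality.

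We extend the tree of each defined literal $L$ to a finite three-valued circuit. Its \emph{gates} are the following.
\begin{itemize}
\item The subformulas of $L$ and of the bodies for $L$. The atoms among them are the \emph{inputs}, and their set is denoted by $\At_L$. Any other subformula is a constant or applies its main connective to its immediate subformulas.
\item The nodes and stubs. A leaf $c(L\leftarrow\varphi)$ copies the gate $\varphi$. An inner node $w$ is the disjunction of $w0$ and $w1$. A stub is the constant $\bot$.
\item A gate $\out$, which applies $\eqL$ to the gates $L$ and $\varepsilon$.
\end{itemize}
We write $J_L(g)$ for the value of the gate $g$ when the inputs take their values in $J$. Every input lies below $\out$. By~\eqref{eq:model},
\begin{equation}\label{eq:out}
J\text{ is a model of }\wc(\cP)\quad\text{iff}\quad J_L(\out)=\top\text{ for every defined }L.
\end{equation}
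The \emph{gates of a rule} $r=(L\leftarrow\varphi)$ are the subformulas of $L$ and $\varphi$, the prefixes of $c(r)$, and $\out$. The operation and the arguments of each of them are determined by $r$ alone. Every gate other than a stub is a gate of some rule.

The translation contains two copies of each circuit. They use auxiliary atoms $x_L(g,v)$ and $y_L(g,v)$, read as ``gate $g$ has value $v$''. The first copy checks the candidate answer set, and the second checks interpretations below it. A further auxiliary atom $s_L$ triggers saturation.

\begin{definition}\label{def:tau}
Let $r=(L\leftarrow\varphi)$ be a rule whose head is a literal. The program $\tau(r)$ consists of the rules below, for both $z\in\{x,y\}$. First, it contains
\begin{align}
&\on_L(w)&&\text{for each prefix $w$ of }c(r),\label{t:on}\\
&z_L(wb,\bot)\leftarrow\nt\on_L(wb)&&\text{for each proper prefix $w$ of $c(r)$, }b\in\{0,1\}.\label{t:stub}
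\end{align}
Second, let $g$ be a gate of $r$ other than an input, with operation $h$ and arguments $g_1,\dots,g_m$, where $0\le m\le2$. For all truth values $v_1,\dots,v_m$, it contains
\begin{equation}\label{t:eval}
z_L(g,h(v_1,\dots,v_m))\leftarrow z_L(g_1,v_1)\wedge\dots\wedge z_L(g_m,v_m).
\end{equation}
Third, for each $A\in\at(r)$ and $K\in\{A,\neg A\}$, it contains
\begin{align}
&z_L(A,\top)\leftarrow A\qquad z_L(A,\bot)\leftarrow\neg A\qquad x_L(A,\U)\leftarrow\nt A\wedge\nt\neg A\label{t:in}\\
&A\vee\neg A\vee y_L(A,\U)\label{t:guess}\\
&y_L(A,\U)\leftarrow s_L\label{t:saty}\\
&K\leftarrow s_L\wedge\nt\overline K\wedge\nt x_L(A,\U).\label{t:satk}
\end{align}
Finally, for each $v\in\{\U,\bot\}$, it contains
\begin{align}
&s_L\leftarrow x_L(\out,\top)\qquad s_L\leftarrow y_L(\out,v)\label{t:s}\\
&\bot\leftarrow x_L(\out,v).\label{t:con}
\end{align}
\end{definition}

The program $\tau(r)$ is disjunctive, each of its rules has at most four literals, and its size is $O(|r|+|c(r)|)$.

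We first describe the reducts of $\tau(\cP)$. Call an interpretation $M$ \emph{proper} if, for every defined $L$, the following hold: $\on_L(w)\in M$ iff $w$ is a node for $L$; and, for $A\in\At_L$, we have $x_L(A,\U)\in M$ iff $A$ is unknown in $M$. These atoms occur in heads only in~\eqref{t:on} and in the last rule of~\eqref{t:in}. So every answer set is proper, by closedness and support.

For proper $M$, the reduct $\tau(\cP)^M$ depends only on $I=M\cap\Lit$. We denote it by $R_I$. It arises from $\tau(\cP)$ by three changes:
\begin{itemize}
\item the rules~\eqref{t:stub} become the facts $z_L(w,\bot)$ for the stubs $w$;
\item the last rules of~\eqref{t:in} become the facts $x_L(A,\U)$ for $A\in\At_L$ with $I(A)=\U$;
\item the rules~\eqref{t:satk} become $K\leftarrow s_L$ for the literals $K\in I$ over $\At_L$.
\end{itemize}
Induction on the circuit gives the following property of every $N$ closed under $R_I$, every interpretation $J$ and both $z\in\{x,y\}$:
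\begin{equation}\label{eq:prop}
\text{if }z_L(A,J(A))\in N\text{ for all }A\in\At_L,\text{ then }z_L(\out,J_L(\out))\in N.
\end{equation}

Let $D_I$ be the part of $R_I$ that comes from~\eqref{t:on}--\eqref{t:in}, \eqref{t:saty} and~\eqref{t:s}. Every head in $D_I$ is a single auxiliary atom. For $J\subseteq I$, let $N_{J,I}$ be the least set that is closed under $D_I$ and contains the \emph{seeds}
\[
J\ \cup\ \{y_L(A,\U)\mid L\text{ defined},\ A\in\At_L,\ J(A)=\U\}.
\]
Then $N_{J,I}$ is an interpretation with $N_{J,I}\cap\Lit=J$. We put $M_I=N_{I,I}$. This interpretation is proper, so $\tau(\cP)^{M_I}=R_I$.

\begin{lemma}\label{lem:down}
Let $I\subseteq\Lit$ be an interpretation, let $N$ be closed under $R_I$, and suppose that $J=N\cap\Lit$ is contained in $I$.
\begin{enumerate}
\item If $J=I$, then $I$ is a model of $\wc(\cP)$, the set $N$ contains $y_L(A,\U)$ for all defined $L$ and all $A\in\At_L$, and $M_I\subseteq N$.
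\item If $I$ is a model of $\wc(\cP)$, then so is $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L$ be any defined literal.

1. By~\eqref{t:in}, we have $x_L(A,I(A))\in N$ for all inputs $A$. So $x_L(\out,I_L(\out))\in N$ by~\eqref{eq:prop}, and~\eqref{t:con} forces $I_L(\out)=\top$. Hence $I$ is a model by~\eqref{eq:out}. Moreover $s_L\in N$ by~\eqref{t:s}, and all $y_L(A,\U)$ are in $N$ by~\eqref{t:saty}. Thus $N$ contains the seeds of $M_I$, and $M_I\subseteq N$.

2. By~\eqref{t:in} and~\eqref{t:guess}, we have $y_L(A,J(A))\in N$ for all inputs $A$. So $y_L(\out,J_L(\out))\in N$ by~\eqref{eq:prop}. Suppose that $J_L(\out)\ne\top$. Then $s_L\in N$ by~\eqref{t:s}. The reduct of~\eqref{t:satk} now puts all literals of $I$ over $\At_L$ into $J$. Hence $J$ and $I$ agree on $\At_L$, and $J_L(\out)=I_L(\out)=\top$. This is a contradiction, so $J$ is a model by~\eqref{eq:out}.\qed
\end{proof}

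\begin{lemma}\label{lem:up}
If $J\subseteq I$ are models of $\wc(\cP)$, then $N_{J,I}$ is closed under $R_I$ and $N_{J,I}\subseteq M_I$.
\end{lemma}

\begin{proof}
Write $N=N_{J,I}$ and fix a defined literal $L$. We claim:
\begin{quote}
$(*)$ If $x_L(g,v)\in N$, then $v=I_L(g)$, and $J$ agrees with $I$ on every input at or below $g$.
\end{quote}
The atom $x_L(g,v)$ is not a seed, so it is the head of a rule of $D_I$ whose body holds in $N$. Let $g$ be an input $A$. If $v\neq\U$, the body is a literal of $J\subseteq I$, so $J(A)=I(A)=v$. If $v=\U$, then $I(A)=\U$, and hence $J(A)=\U$. For a stub the claim is immediate. For any other gate it follows by induction from~\eqref{t:eval}, whose body mentions every argument of $g$.

By construction, $N$ is closed under $D_I$ and~\eqref{t:guess}. It is closed under~\eqref{t:con} by $(*)$, since $I_L(\out)=\top$. It remains to consider the rules $K\leftarrow s_L$ with $K\in I$ over $\At_L$. If $J$ and $I$ agree on $\At_L$, their heads belong to $J$.

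Otherwise, we show that $s_L\notin N$. Obtain $N'$ from $N$ by deleting $s_L$ and all atoms $y_L(g,v)$ with $v\ne J_L(g)$. No seed is deleted. We check that no rule of $D_I$ derives a deleted atom from $N'$.
\begin{itemize}
\item From $N'$, the rules~\eqref{t:stub}--\eqref{t:in} derive $y_L(g,v)$ only for $v=J_L(g)$.
\item The rules~\eqref{t:saty} for $L$ do not apply, since $s_L\notin N'$.
\item The rules~\eqref{t:s} for $L$ do not apply. Indeed, $x_L(\out,\top)\notin N$ by $(*)$, and $y_L(\out,v)\notin N'$ for $v\neq\top$ because $J_L(\out)=\top$.
\end{itemize}
So $N'$ is closed under $D_I$, and $N'=N$ because $N$ is least. Hence $s_L\notin N$. This proves that $N$ is closed under $R_I$.

In particular, $M_I=N_{I,I}$ is closed under $R_I$. By Lemma~\ref{lem:down}(1), it contains all seeds of $N_{J,I}$. Therefore $N_{J,I}\subseteq M_I$.\qed
\end{proof}

The two lemmas give our main result.

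\begin{theorem}\label{th:main}
For every locally finite normal nested program $\cP$ and every interpretation $M$, the following statements are equivalent:
\begin{enumerate}
\item $M$ is an answer set of $\tau(\cP)=\bigcup_{r\in\cP}\tau(r)$;
\item $M=M_I$ for some wc-model $I$ of $\cP$.
\end{enumerate}
Hence $M\mapsto M\cap\Lit$ is a bijection from the answer sets of $\tau(\cP)$ onto the wc-models of $\cP$.
\end{theorem}

\begin{proof}
Let $M$ be an answer set and $I=M\cap\Lit$. As $M$ is proper, it is a minimal interpretation closed under $R_I$. By Lemma~\ref{lem:down}(1), $I$ is a model of $\wc(\cP)$ and $M_I\subseteq M$. By Lemma~\ref{lem:up}, $M_I$ is closed under $R_I$, so $M=M_I$. If some $J\subsetneq I$ were a model, then $N_{J,I}$ would be a closed proper subset of $M$, again by Lemma~\ref{lem:up}. Hence $I$ is a wc-model.

Conversely, let $I$ be a wc-model. By Lemma~\ref{lem:up}, $M_I$ is closed under $R_I=\tau(\cP)^{M_I}$. Let $N\subseteq M_I$ be closed under $R_I$. By Lemma~\ref{lem:down}(2), $N\cap\Lit$ is a model of $\wc(\cP)$ contained in $I$, so it equals $I$. Lemma~\ref{lem:down}(1) then gives $N=M_I$. Hence $M_I$ is an answer set.\qed
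\end{proof}

\subsection{Size of the Translations}

It remains to choose a code.

\begin{proposition}\label{prop:size}
There is a code for all rules with literals as heads such that, for $n\ge2$ and every such rule $r$ over $p_1,\dots,p_n$:
\begin{enumerate}
\item $|\tau(r)|=O(|r|\log n)$;
\item $|\tau(r)|=O(k\log(n/k))$ if $r$ is contextual with $k$ conjuncts and $1\le k\le n/2$.
\end{enumerate}
The same bounds hold for $\sigma(r)$ if $r$ is wc-normal.
\end{proposition}

\begin{proof}
Let $\gamma$ be Elias' prefix-free code of the positive integers~\cite{elias}, which has $|\gamma(m)|\le2\log_2m+1$. If $r$ is contextual and its conjuncts have the numbers $m_1<\dots<m_k$ with $k\geq1$, put
\[
c(r)=0\,\gamma(k)\,\gamma(m_1)\,\gamma(m_2-m_1)\cdots\gamma(m_k-m_{k-1}).
\]
The last $k$ arguments of $\gamma$ sum to $m_k\le6n$. By concavity of the logarithm, $|c(r)|\le O(k)+2k\log_2(6n/k)$.

For all other rules, number the constants and connectives by $1,\dots,7$ and the atom $p_i$ by $i+7$. Let $c(r)$ be the bit $1$ followed by the body in Polish notation, with each symbol replaced by the $\gamma$-code of its number. Then $|c(r)|=O(|r|\log n)$.

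In both cases the body, and the end of the word, can be recognized by reading from left to right. So $c$ is a code. The claims follow since $\tau(r)$ and $\sigma(r)$ have size $O(|r|+|c(r)|)$.\qed
\end{proof}

The logarithm disappears if we translate one definition at a time, as the definition completion does.

\begin{corollary}
Every finite normal nested program $\cP$ has a faithful translation into a disjunctive program of size $O(|\cP|)$.
\end{corollary}

\begin{proof}
Merge each definition into one rule whose body is the disjunction of its bodies. This preserves~\eqref{eq:model}. For the resulting rules, the constant map $c(r)=\varepsilon$ is a code. Apply Theorem~\ref{th:main}.\qed
\end{proof}

If one wants the fixed points of $\Phi_\cP$ instead of the wc-models, neither codes nor disjunctive heads are needed. For $r=(A\leftarrow\varphi)$, let $\pi(r)$ consist of the following rules, where $o_A$ is auxiliary:
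\[
A\leftarrow\nt\nt\reg(\varphi)\qquad\quad o_A\leftarrow\nt\reg(\neg\varphi)\qquad\quad\neg A\leftarrow\nt o_A .
\]

\begin{proposition}\label{prop:fix}
If all heads of $\cP$ are atoms, then $M\mapsto M\cap\Lit$ is a bijection from the answer sets of $\pi(\cP)$ onto the fixed points of $\Phi_\cP$.
\end{proposition}

\begin{proof}
Let $I=M\cap\Lit$. The reduct $\pi(\cP)^M$ consists of facts. It contains $A$ iff some body for $A$ is true in $I$. It contains $o_A$ iff some body for $A$ is not false in $I$. It contains $\neg A$ iff $A$ is defined and $o_A\notin M$. The interpretation $M$ is an answer set iff it equals this set of facts. This holds iff the auxiliary part of $M$ consists of exactly these atoms $o_A$ and $I=\Phi_\cP(I)$.\qed
\end{proof}

\section{Limits of the Correspondence}\label{sec:lower}

We now show that the sizes in Proposition~\ref{prop:size} are optimal in the cases stated in the introduction, and that the resources we used are needed. Unless stated otherwise, translations may produce programs with arbitrary formulas in heads and bodies. They need not be computable or one-to-one on answer sets.

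\subsection{Lower Bounds on the Size}

Our tool is an elementary composition property. It is akin to the easy direction of the module theorem~\cite{jotw}, but needs no condition on the interfaces of the programs.

\begin{lemma}\label{lem:union}
Let $M_1$ and $M_2$ be answer sets of $\Pi_1$ and $\Pi_2$, respectively, that agree on $\at(\Pi_1)\cap\at(\Pi_2)$. Then $M_1\cup M_2$ is an answer set of $\Pi_1\cup\Pi_2$.
\end{lemma}

\begin{proof}
Atoms outside $\at(\Pi_i)$ are unknown in $M_i$. So $M=M_1\cup M_2$ is an interpretation that agrees with $M_i$ on $\at(\Pi_i)$. Hence $(\Pi_1\cup\Pi_2)^M=\Pi_1^{M_1}\cup\Pi_2^{M_2}$, and $M$ is closed under this program. Let $N\subseteq M$ be closed under it as well. The restriction of $N$ to $\at(\Pi_i)$ is closed under $\Pi_i^{M_i}$ and is contained in $M_i$, so it equals $M_i$. Therefore $N=M$.\qed
\end{proof}

Wc-models do not compose in this way. A modular translation must therefore make certain answer sets disagree, and this takes atoms.

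\begin{lemma}\label{lem:fool}
Let $\cQ_1,\dots,\cQ_m$ be finite programs with wc-models $I_1,\dots,I_m$, such that $I_i\cup I_j$ is not a wc-model of $\cQ_i\cup\cQ_j$ whenever $i\ne j$. If a modular translation $\rho$ is faithful for all $\cQ_i$ and all $\cQ_i\cup\cQ_j$, then
\[
\sum_{i=1}^m3^{-|\at(\rho(\cQ_i))|}\le1 .
\]
\end{lemma}

\begin{proof}
Choose answer sets $M_i$ of $\rho(\cQ_i)$ with $M_i\cap\Lit=I_i$. Give each atom of the programs $\rho(\cQ_i)$ one of the three truth values, uniformly and independently at random. Let $E_i$ be the event that this assignment agrees with $M_i$ on $\at(\rho(\cQ_i))$. Its probability is the $i$-th summand.

Suppose that $E_i$ and $E_j$ can both occur, where $i\ne j$. Then $M_i$ and $M_j$ agree on the atoms common to $\rho(\cQ_i)$ and $\rho(\cQ_j)$. By Lemma~\ref{lem:union}, $M_i\cup M_j$ is an answer set of $\rho(\cQ_i\cup\cQ_j)$. By faithfulness, $I_i\cup I_j$ is a wc-model of $\cQ_i\cup\cQ_j$, contrary to the assumption. So the events are pairwise disjoint.\qed
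\end{proof}

\begin{theorem}\label{th:lower}
Let $\rho$ be a modular translation and $1\le k\le n$.
\begin{enumerate}
\item If $\rho$ is faithful for all finite wc-normal programs, then some rule $r$ of the form $p_i\leftarrow p_j$ or $p_i\leftarrow\bot$, with $i,j\le n$, has
\[|\at(\rho(r))|\ge\log_3n-1 .\]
\item If $\rho$ is faithful for all finite contextual programs, then some contextual rule $r$ with $k$ conjuncts over $p_1,\dots,p_n$ has
\[|\at(\rho(r))|\ge\log_3\tbinom nk\ge k\log_3(n/k).\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. For each ordering $\alpha=(a_1,\dots,a_n)$ of $p_1,\dots,p_n$, let
\[
\cQ_\alpha=\{a_1\leftarrow\bot,\ a_2\leftarrow a_1,\ \dots,\ a_n\leftarrow a_{n-1}\}.
\]
All these programs have the wc-model $I=\{\neg p_1,\dots,\neg p_n\}$.

Let $\alpha\ne\beta$. Consider the graph with an edge from $B$ to $A$ for each rule $A\leftarrow B$ of $\cQ_\alpha\cup\cQ_\beta$. Some two atoms are ordered differently by $\alpha$ and $\beta$, so the graph has a cycle. Let $Z\neq\emptyset$ be the set of atoms that lie on a cycle or are reachable from one. Let $J$ make the atoms of $Z$ unknown and the rest of $p_1,\dots,p_n$ false. An atom belongs to $Z$ iff one of its bodies does. So $J$ satisfies~\eqref{eq:model} for $\cQ_\alpha\cup\cQ_\beta$. Since $J\subsetneq I$, the interpretation $I$ is not a wc-model of this union.

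Lemma~\ref{lem:fool} now gives an $\alpha$ with $|\at(\rho(\cQ_\alpha))|\ge\log_3n!\ge n\log_3(n/3)$. One of the $n$ rules of $\cQ_\alpha$ is as required.

2. For each $k$-element set $S\subseteq\{p_1,\dots,p_n\}$, let
\[
r_S=\Big(p_1\leftarrow\bigwedge_{q\in S}\ctxt(q)\Big),\qquad I_S=S\cup\{p_1\}.
\]
Then $I_S$ is a model of $\wc(\{r_S\})$. Let $J\subseteq I_S$ be another one. The body of $r_S$ is never unknown, so $p_1$ is true or false in $J$. It is not false, as $J\subseteq I_S$. So the body is true and $J=I_S$. Hence $I_S$ is a wc-model of $\{r_S\}$.

Let $S\ne S'$. Both sets have $k$ elements, so $I_S\ne I_{S'}$. Both $I_S$ and $I_{S'}$ are models of $\wc(\{r_S,r_{S'}\})$, because each makes $p_1$ and one of its bodies true. At least one of them is a proper subset of $I_S\cup I_{S'}$, which is therefore not a wc-model of $\{r_S,r_{S'}\}$. Apply Lemma~\ref{lem:fool} to the $\binom nk$ programs $\{r_S\}$.\qed
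\end{proof}

Combining Theorems~\ref{th:normal}, \ref{th:main} and~\ref{th:lower} with Proposition~\ref{prop:size}, we obtain the exact order of the cost of modularity.

\begin{corollary}\label{cor:tight}
Consider rules over $p_1,\dots,p_n$, where $n\geq2$.
\begin{enumerate}
\item Among modular translations that are faithful for all finite contextual programs, the optimal worst-case size on rules with $k$ conjuncts is $\Theta(k\log(n/k))$, uniformly for $1\le k\le n/2$. It is attained by $\tau$.
\item Among modular translations that are faithful for all finite wc-normal programs, the optimal worst-case size on rules with at most $k$ conjuncts is $\Theta(\log n)$, for each fixed $k\ge1$. It is attained by $\sigma$.
\end{enumerate}
\end{corollary}

\subsection{Auxiliary Atoms, Default Negation and Disjunction}

The definition completion of a wc-normal program uses neither auxiliary atoms nor default negation. A modular translation needs both. The argument for default negation is a standard one, used for instance in~\cite{ep06}.

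\begin{proposition}\label{prop:needs}
Every modular translation $\rho$ that is faithful for all finite wc-normal programs uses auxiliary atoms and default negation.
\end{proposition}

\begin{proof}
Without auxiliary atoms, $\{\neg a,\neg b\}$ is an answer set of the translations of both $\{a\leftarrow\bot,\ b\leftarrow a\}$ and $\{b\leftarrow\bot,\ a\leftarrow b\}$. By Lemma~\ref{lem:union}, it is an answer set of the translation of their union. But the wc-model of the union is $\emptyset$.

Now suppose that $\rho$ does not use default negation. The translation of $\{a\leftarrow\bot,\ a\leftarrow\top\}$ has an answer set $M$ with $a\in M$. This finite set is closed under $\rho(a\leftarrow\bot)$, so it contains a minimal closed interpretation. The latter is an answer set of $\rho(a\leftarrow\bot)$ and hence contains $\neg a$. This contradicts the consistency of $M$.\qed
\end{proof}

The disjunctive rule~\eqref{t:guess} is needed for reasons of complexity. The reduction below adapts the one of Eiter and Gottlob~\cite{eg95} to contextual programs.

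\begin{theorem}\label{th:hard}
Deciding whether a finite contextual program has a wc-model containing a given atom is $\Sigma_2^p$-complete. Hence, unless $\mathrm{NP}=\Sigma_2^p$, no polynomial-time translation into programs whose heads are literals or $\bot$ is faithful for all finite contextual programs.
\end{theorem}

\begin{proof}
For membership, guess an interpretation, check~\eqref{eq:model}, and check minimality with an NP oracle.

For hardness, we reduce from the validity of $\exists X\forall Y\,(C_1\vee\dots\vee C_m)$, where the $C_i$ are conjunctions of literals and $Y\ne\emptyset$. This problem is $\Sigma_2^p$-complete~\cite{stockmeyer}. Obtain $C_i'$ from $C_i$ by replacing the literals $y$ and $\neg y$, for $y\in Y$, with new atoms $y^+$ and $y^-$. Take the following rules, for $x\in X$, $y\in Y$, $y'\in\{y^+,y^-\}$ and $i\le m$:
\begin{gather*}
x\leftarrow\ctxt(x)\qquad y'\leftarrow y'\qquad y'\leftarrow d\qquad d\leftarrow d\qquad d\leftarrow C_i'\\
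g_y\leftarrow y'\qquad h\leftarrow\bigwedge_{y\in Y}\ctxt(g_y)\qquad u\leftarrow\neg h\wedge\ctxt(\neg u).
\end{gather*}
In a model of the weak completion, $h$ is never unknown, and hence neither is $u$. If $u$ were true, its body would be false. So $u$ is false, which forces $h$ to be true. It follows that $I$ is a model iff the following hold:
\begin{enumerate}
\item[(a)] no atom of $X$ is unknown;
\item[(b)] $u$ is false, $h$ and all $g_y$ are true, and for each $y$ at least one of $y^+,y^-$ is true;
\item[(c)] $I(y')\ge I(d)\ge I(C_i')$ for all $y'$ and $i$.
\end{enumerate}
Thus, over the atoms of the program, there is exactly one model $I_\alpha$ containing $d$ for each two-valued assignment $\alpha$ to $X$. In it, all $y^+$ and $y^-$ are true.

Let $J\subsetneq I_\alpha$ be a model. By (a), it agrees with $\alpha$ on $X$, so $d\notin J$. By (b), there is an assignment $\beta$ to $Y$ such that $y^+\in J$ if $\beta$ makes $y$ true, and $y^-\in J$ otherwise. By (c), no $C_i'$ is true in $J$. So $\alpha$ and $\beta$ falsify every $C_i$.

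Conversely, suppose that $\alpha$ and $\beta$ falsify every $C_i$. Remove from $I_\alpha$ the atom $d$ and, for each $y$, the one of $y^+,y^-$ that does not match $\beta$. The result satisfies (a)--(c). Hence some $I_\alpha$ is a wc-model iff the quantified formula is valid.

Finally, if all heads of a finite program are literals or $\bot$, then its answer sets can be checked in polynomial time by forward chaining in the reduct. A faithful polynomial-time translation into such programs would therefore place our problem in NP.\qed
\end{proof}

\subsection{Infinite Definitions}

We finally show that local finiteness cannot be dropped from Theorems~\ref{th:normal} and~\ref{th:main}. The proof builds on the known connections of the Kripke--Kleene semantics~\cite{fitting} and of disjunctive programs~\cite{eg97} with the analytical hierarchy. We use the classical fact that the set of well-founded trees on $\mathbb N$ is not analytic, that is, not the projection of a Borel subset of a product with a Polish space~\cite[Sections 27.A and 32.B]{kechris}.

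\begin{theorem}\label{th:infinite}
No modular translation is faithful for all wc-normal programs, if infinite definitions are allowed.
\end{theorem}

\begin{proof}
Rename the atoms of $\At$ as $q_w$, where $w$ ranges over the finite sequences of natural numbers. For a nonempty tree $T$ of such sequences, let
\[
\cP_T=\{q_w\leftarrow\bot\mid w\in T\}\cup\{q_w\leftarrow q_{wi}\mid wi\in T\}.
\]
Let $I_T$ consist of the literals $\neg q_w$ such that $w\in T$ lies on no infinite branch. Then $I_T$ satisfies~\eqref{eq:model}. By well-founded induction, it is contained in every model of $\wc(\cP_T)$. So $I_T$ is the unique wc-model, and $\neg q_\varepsilon\in I_T$ iff $T$ is well-founded.

Suppose that $\rho$ is faithful for all $\cP_T$. Only countably many atoms occur in the programs $\rho(\cP_T)$. The interpretations over these atoms form a compact metrizable space in the product topology. We show that the set $B$ of pairs $(T,M)$ such that $M$ is an answer set of $\rho(\cP_T)$ is Borel.

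The pairs with $M$ closed under $\rho(\cP_T)^M$ form a topologically closed set. For such a pair, minimality means that, for each literal $K\in M$, no $N\subseteq M\setminus\{K\}$ is closed under $\rho(\cP_T)^M$. By compactness, the latter holds iff there is a finite $\cQ\subseteq\cP_T$ such that no $N\subseteq M\setminus\{K\}$ is closed under $\rho(\cQ)^M$. For fixed $K$ and $\cQ$, this condition depends on finitely many values of $M$, and $\cQ\subseteq\cP_T$ depends on finitely many nodes of $T$. There are countably many $K$ and $\cQ$, so $B$ is Borel.

By faithfulness, $T$ is well-founded iff $(T,M)\in B$ for some $M$ with $\neg q_\varepsilon\in M$. So the well-founded trees form an analytic set, a contradiction.\qed
\end{proof}

\section{Conclusions and Future Work}

We have extended the correspondence between the WCS and ASP from wc-normal programs to all locally finite normal nested programs, and have made it modular. This answers the question of~\cite{df19} on contextual programs. Their fixed points can be captured with default negation alone. Their wc-models can be captured by disjunctive programs, and in polynomial time this requires disjunctive heads unless $\mathrm{NP}=\Sigma_2^p$. Modularity comes at the price of auxiliary atoms and an address for each rule. For contextual rules with $k\le n/2$ conjuncts, and for wc-normal rules of bounded length, we determined this price up to a constant factor.

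One quantitative question remains open. If a translation is required to be faithful only for wc-normal programs, we do not know its optimal size on long rules. For rules with at most $k\le n/2$ conjuncts, our bounds are $\Omega(\log n)$ and $O(k\log(n/k))$. It would also be useful to find out how ASP solvers perform on $\sigma$ and $\tau$ in cognitive models that are built up one premise at a time.

\end{document}
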